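# The Statistical Price of Factoring: Minimax Rates for Factored DRO with Continuous Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored distributionally robust optimization (Factored-DRO) protects a contextual bandit policy against separate KL shifts in contexts and in rewards. Its original guarantees require finitely many contexts. We determine its minimax rates for contexts in $[0,1]^d$. We assume a known context density bounded above and below, a known logging policy with overlap, $s$-Hölder reward laws, and a reward dual variable bounded away from zero. At every fixed positive context radius, the minimax evaluation error has exact order $(\log n/n)^{s/(2s+d)}/\log n$. This is also the minimax regret of selecting from any policy class of moderate entropy that contains two constant-action policies. If the context dual variable is at least a small constant, the evaluation rate improves to $n^{-\min\{1/2,\,4s/(4s+d)\}}$. Between these regimes we find the minimax exponent, except on one critical line. It has infinitely many phase transitions followed by a jump. Finally, for uniform contexts, every nontrivial law-invariant uncertainty set has the same worst-case exponent $s/(2s+d)$.

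## 1 Introduction

A policy learned from logged data is usually deployed in another place or at a later time. Consider a clinic that uses past records to decide which appointment reminder to send. At deployment the mix of patients may have changed, and so may the response of each kind of patient. One uncertainty set around the joint distribution handles this poorly. When the reward is binary, the joint KL-robust value is a monotone function of the ordinary value, so it recommends the ordinary policy.

Mu et al. [2022] addressed this by giving contexts and rewards separate uncertainty sets. They proved a nearly root-$n$ rate when there are finitely many contexts, each observed many times. For continuous contexts they proposed a Taylor approximation without a guarantee. This leaves open what factoring costs when no context is ever seen twice.

We answer this question for $s$-Hölder reward laws on $[0,1]^d$, for all $s>0$ and all $d$. As in Mu et al., the context law and logging policy are known and the reward dual variable is bounded below (Assumptions 1 and 2). Our contributions are as follows.

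I. **The exact worst-case rate.** At a fixed positive context radius, evaluation has minimax rate $r_n=(\log n/n)^{s/(2s+d)}/\log n$. So does selection from any class that contains two constant-action policies and has entropy at most $n^{\kappa_0}$, with $\kappa_0<d/(2s+d)$. No finite smoothness gives a root-$n$ rate.

II. **The phase diagram.** If the context dual variable is at least a small constant, root-$n$ evaluation is possible exactly when $s\ge d/4$. We also find the minimax exponent, off one critical line, when this variable shrinks polynomially and the worst-case likelihood ratio grows polynomially.

III. **The price is not specific to KL.** For uniform contexts, every law-invariant uncertainty set that allows any shift has worst-case exponent $s/(2s+d)$.

## 2 Related Works

Si et al. [2020] and Kallus et al. [2022] obtain root-$n$ rates for joint KL shifts. Hu et al. [2018] identified the degeneracy of joint DRO under binary losses. Shen et al. [2024] and Luong et al. [2026] study factored transport balls with finitely many contexts.

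The closest result for continuous contexts is that of Wang et al. [2025], who shift only the rewards. They obtain root-$n$ rates if the reward dual variables can be estimated at rate $o(n^{-1/4})$, which corresponds to $s>d/2$. We treat both shifts and reach the threshold $d/4$. They allow an unknown logging policy, which we do not. Mandal [2026] states root-$n$ regret bounds for a related criterion, the worst-case advantage under covariate shift. Our lower bounds rule out a uniform bound of that order for the factored value. Worst-case subpopulation averages of a regression function are studied by Jeong and Namkoong [2020], Duchi et al. [2023] and Kallus [2023].

Our tools come from functional estimation. The threshold $d/4$ is classical for smooth functionals [Bickel and Ritov, 1988; Birgé and Massart, 1995]. Our multilinear estimator adapts the truncations of Kerkyacharian and Picard [1996] and Robins et al. [2008]. Unbiased estimation of polynomial or trigonometric approximations, and moment-matching priors, come from Lepski et al. [1999] and Cai and Low [2011]. The scales $t_k$ below generalize the rates of Lepski et al. for even $L_k$ norms. For the $L_1$ norm, single-resolution estimators give $(n\log n)^{-s/(2s+1)}$ when $d=1$ [Lepski et al., 1999; Han et al., 2020]. We reach the smaller rate $r_n$ by combining many resolutions through a generating function.

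## 3 Preliminaries

We observe $n$ independent triples $(X_i,A_i,R_i)$. The action set $\mathcal A$ is fixed and finite, with at least two elements. Given $X=x$ and $A=a$, the reward has law $P_{x,a}$ on $[0,1]$, with distribution function $F(\cdot|x,a)$. The factored value of a policy $\pi$ is

$$V(\pi)=\inf\{\mathbb E[q(X)f_\pi(X)]:\ q\ge0,\ \mathbb Eq=1,\ \mathrm{KL}(q):=\mathbb E[q\log q]\le\delta_x\},$$

where

$$f_\pi(x)=\sum_a\pi(a|x)Q(x,a),\qquad Q(x,a)=\inf\{\mathbb E_{P'}R:\ D_{kl}(P'\|P_{x,a})\le\delta_c\}.$$

For $\delta_x>0$, duality [Hu and Hong, 2013] gives

$$V(\pi)=\sup_{\alpha>0}D_\pi(\alpha),\qquad D_\pi(\alpha)=-\alpha\log\mathbb Ee^{-f_\pi(X)/\alpha}-\alpha\delta_x. \tag{1}$$

The same formula, with $R$ and $\delta_c$, gives $Q(x,a)$. The function $D_\pi$ is concave, and $D_\pi'(\alpha)=\mathrm{KL}(q_\alpha)-\delta_x$ for $q_\alpha=e^{-f_\pi/\alpha}/\mathbb Ee^{-f_\pi/\alpha}$.

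**Assumption 1** (Data collection). *Contexts have a known density $p$ on $[0,1]^d$ with $\epsilon_0\le p\le1/\epsilon_0$. Actions are drawn without confounding from a known policy $\pi_0\ge\epsilon_0>0$.*

**Assumption 2** (Rewards).

*(i) For every $r$ and $a$, the function $x\mapsto F(r|x,a)$ has $s$-Hölder norm at most $H$, where $H\ge2$.*

*(ii) Either $\delta_c=0$, or the reward dual has a maximizer at least $\underline\alpha>0$ for every $(x,a)$. In the second case, $\underline\alpha$ is strictly below the dual maximizer of some Bernoulli law.*

For binary rewards, (i) says that the success probabilities are Hölder. The last clause of (ii) ensures that the model contains binary instances.

**Definition 1.** A policy is *$(\tau,\Gamma)$-regular* in an environment if (1) has a maximizer $\alpha_x\ge\tau$ with $\|q_{\alpha_x}\|_\infty\le\Gamma$.

**Minimax risks:** Let $\mathcal E_n=\inf_{\hat V}\sup\mathbb E|\hat V(\pi)-V(\pi)|$. The supremum is over all policies, which are given to the estimator, and all reward laws satisfying Assumption 2. Restricting it to $(\tau,\Gamma)$-regular pairs defines $\mathcal E_n(\tau,\Gamma)$. Let $\mathcal R_n(\Pi)$ be the minimax value of $\mathbb E[\sup_\Pi V-V(\hat\pi)]$ over learners with output $\hat\pi\in\Pi$.

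**Notation:** Throughout,

$$\gamma=\frac{s}{2s+d},\qquad\kappa=\frac d{2s+d},\qquad L=\log n,\qquad\rho=(L/n)^\gamma,\qquad r_n=\rho/L.$$

All statements are for sufficiently large $n$. Constants $c,C$ may change between lines and depend on the fixed parameters. Estimators know the parameters of the class.

## 4 Minimax Rates for Policy Evaluation and Learning

We state the results here, construct the estimators in Section 5, and give complete proofs in the appendix. Assumptions 1 and 2 hold throughout.

### 4.1 Policy Evaluation

**Theorem 1** (Worst-case rate). *Fix $\delta_0>0$. Uniformly over $\delta_x\ge\delta_0$,*

$$\mathcal E_n\asymp r_n\min\{\delta_x,\log n\}.$$

*The lower bound holds for binary rewards and a constant-action policy.*

*Proof sketch.* A dip of depth $c\rho$ in one small cell cannot be detected, and the adversary can move mass $\min\{1,\delta_x/L\}$ onto it. For the upper bound, we estimate the Fourier transform of the law of $f_\pi(X)$ up to frequency $c/r_n$.

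**Theorem 2** (Root-$n$ threshold). *Fix $\delta_x>0$. For every sufficiently small fixed $\tau>0$,*

$$\mathcal E_n(\tau,\infty)\asymp n^{-\min\{1/2,\ 4s/(4s+d)\}}.$$

*The upper bound holds for every fixed $\tau>0$. It also holds when $\delta_x=0$, with no regularity condition.*

**Theorem 3** (Phase diagram). *Fix $\delta_x,\sigma,g>0$ with $\sigma\ne\gamma$. Then $\mathcal E_n(n^{-\sigma},n^g)=n^{-e(\sigma,g)+o(1)}$, where*

$$e(\sigma,g)=\begin{cases}\displaystyle\min_{k=1,2,\dots}\Big\{\frac{\gamma k(k-g)}{k-\kappa}-(k-1)\sigma\Big\}&\text{if }\sigma<\gamma\text{ and }g<\kappa,\\[2mm]\gamma&\text{otherwise.}\end{cases}$$

The $k$th term is the cost of estimating the $k$th term in a Taylor expansion of (1). For $g<\kappa$, the minimizing order changes from $k$ to $k+1$ at

$$\sigma_k=\gamma\Big(1-\frac{\kappa(\kappa-g)}{(k-\kappa)(k+1-\kappa)}\Big).$$

These points increase to $\gamma$, where the exponent jumps from $\gamma(1+\kappa-g)$ to $\gamma$. For example, let $s=d$ and $g\downarrow0$. The exponent is $1/2$ until $\sigma=3/10$, then $4/5-\sigma$, then $9/8-2\sigma$, and so on. It approaches $4/9$ as $\sigma\uparrow1/3$ and then drops to $1/3$.

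We next ask whether another uncertainty set avoids the price. Call a set of likelihood ratios *law-invariant* if membership depends only on the law of $q(X)$. Examples are $f$-divergence balls, Rényi balls and CVaR sets. Let $\mathcal U$ contain the nonincreasing rearrangements of its members on $[0,1]$, and let $G_\pi$ be the distribution function of $f_\pi(X)$. By the Hardy–Littlewood inequality, the robust value is

$$V_{\mathcal U}(G_\pi)=\inf_{q\in\mathcal U}\int_0^1q(y)G_\pi^{-1}(y)\,dy. \tag{2}$$

**Theorem 4** (Other uncertainty sets). *Replace the context KL ball by a fixed law-invariant set containing some $q\not\equiv1$. If $p$ is uniform, then $\mathcal E_n=n^{-\gamma+o(1)}$. If the set lies in a KL ball of finite radius, then $\mathcal E_n=O(r_n)$ for every $p$ allowed by Assumption 1.*

### 4.2 Policy Learning

Let $d_1(\pi,\pi')$ and $d_\infty(\pi,\pi')$ be the mean and the supremum, over contexts, of $\sum_a|\pi(a|x)-\pi'(a|x)|$. Let $N_1$ and $N_\infty$ be the corresponding covering numbers of $\Pi$ at scale $1/n$.

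**Theorem 5** (Policy learning).

*(i) Fix $\delta_0>0$ and $0\le\kappa_0<\kappa$. If $\delta_x\ge\delta_0$ and $\log N_1\le n^{\kappa_0}$, then*

$$\mathcal R_n(\Pi)\le Cr_n\min\{\delta_x,\log n\}.$$

*A matching lower bound holds for every such class that contains, to within $1/n$ in $d_\infty$, two different constant-action policies.*

*(ii) Fix $\delta_x,\sigma,g$ as in Theorem 3. If $\log N_\infty\le n^{o(1)}$ and some optimal policy is $(n^{-\sigma},n^g)$-regular, regret $n^{-e(\sigma,g)+o(1)}$ is attainable. If $\Pi$ has bounded size and some optimal policy is $(\tau,\infty)$-regular for a small fixed $\tau$, the rate of Theorem 2 is attainable. With at least four actions, neither rate can be improved uniformly over two-policy classes.*

The upper bound in (i) covers classes of fixed VC dimension. Both bounds cover linear softmax policies with bounded features of fixed dimension, action intercepts and parameter norm at most $n$. In (ii), only an optimal policy has to be regular.

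## 5 Estimators with Function Approximation

### 5.1 First DRO, Reward Shift

We regard distribution functions as elements of $L^2[0,1]$.

**Lemma 1.** *Let $\mathcal K$ be the set of distribution functions allowed by Assumption 2(ii). The robust mean extends to a function $\mathsf Q$ on a fixed-radius neighborhood of $\mathcal K$ in $L^2[0,1]$, with bounded Fréchet derivatives of every order.*

Put $\mathbb H=L^2[0,1]^{\mathcal A}$, $F(x)=(F(\cdot|x,a))_a\in\mathbb H$ and $\Phi(x,v)=\sum_a\pi(a|x)\mathsf Q(v_a)$. Then $f(x):=f_\pi(x)=\Phi(x,F(x))$.

Let $Y_i\in\mathbb H$ have block $A_i$ equal to $\mathbf 1\{R_i\le\cdot\}/(p(X_i)\pi_0(A_i|X_i))$, and all other blocks zero. Then $\|Y_i\|\le C$, and $\mathbb E\langle v(X_i),Y_i\rangle=\int\langle v,F\rangle\,dx$ for every square-integrable $\mathbb H$-valued function $v$.

Choose $h\asymp(L/n)^{1/(2s+d)}$ with $1/h$ an integer, and set $h_j=2^{-j}h$. Thus $h^s\asymp\rho$ and $1/(nh^d)\asymp\rho^2/L$. Let $K_j$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $s$ on the grid of side $h_j$, and let $K_{-1}=0$.

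The kernel $K_j(x,y)$ is bounded by $Ch_j^{-d}$ and vanishes unless $x$ and $y$ share a cube. Also $K_j-K_{j-1}$ is an orthogonal projection. By Taylor's theorem, $F_j=K_jF$ satisfies

$$\sup_x\|F_j(x)-F(x)\|\le Ch_j^s. \tag{3}$$

The *pilot* $\hat F(x)$ is the average of $K_0(x,X_i)Y_i$ over the first half of the data. Set $\hat f(x)=\Phi(x,\hat F(x))$ and $\Delta=F-\hat F$.

**Lemma 2.** *With probability at least $1-1/n$, we have $\sup_x\|\Delta(x)\|\le C_0\rho$ and $\|\hat f-f\|_\infty\le C_0\rho$ for all policies.*

From now on we condition on a pilot in this event and use only the second half of the data. All value estimates are clipped to $[0,1]$, and set to zero if undefined, so the exceptional event costs at most $1/n$.

### 5.2 Second DRO, Context Shift in the Worst Case

Fine resolutions remove bias but are too noisy to insert directly into an exponential. We therefore give resolution $j$ the weight $z^j$. The variance is controlled for small $|z|$, while the mean is analytic beyond $z=1$.

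Set $\xi=(\kappa-\kappa_0)/7$, with $\kappa_0=0$ for a single policy. Let $J=\lfloor\xi L/(4d)\rfloor$ and $\lambda=c_1L/\rho$, for a small constant $c_1\le1$. Use a Poisson$(n/4)$ number of fresh observations. This exceeds the available data only with probability $e^{-cn}$. With $\dot\Phi(x)=\nabla_v\Phi(x,\hat F(x))$ and $0<|\omega|\le\lambda$, define

$$U_{x,i}(z)=\sum_{j=0}^Jz^j(K_j-K_{j-1})(x,X_i)\langle\dot\Phi(x),Y_i\rangle,$$

$$W_x(z)=e^{\mathrm i\omega(\hat f(x)-\langle\dot\Phi(x),\hat F(x)\rangle)}\prod_i\Big(1+\frac{\mathrm i\omega\,U_{x,i}(z)}{n/4}\Big).$$

Let $S_x$ be the sum of the coefficients of $z^0,\dots,z^J$ in the polynomial $W_x$. It estimates $e^{\mathrm i\omega f(x)}$.

For a distribution function $G$ on $[0,1]$, write

$$\psi_G(\omega)=\frac{\int e^{\mathrm i\omega t}dG(t)-1}{\mathrm i\omega}=\int_0^1e^{\mathrm i\omega t}(1-G(t))\,dt.$$

For each grid cube $B$ of side $h$, put $T_B=(\mathrm i\omega\rho h^d)^{-1}\int_B(S_x-e^{\mathrm i\omega\hat f(x)})p(x)\,dx$. Set

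$$\hat\psi_\pi(\omega)=\frac{\int e^{\mathrm i\omega\hat f}p\,dx-1}{\mathrm i\omega}+\rho h^d\sum_B\operatorname{clip}(T_B),$$

where clip truncates real and imaginary parts to $[-n^{2\xi},n^{2\xi}]$. We compute this on $1/n$-nets of the policies (in $d_1$) and of the nonzero frequencies, and extend it by nearest neighbors.

Let $\hat G_\pi$ be the distribution function of $\hat f(X)$, and let $\varepsilon_n=\rho n^{-\eta}$ for a small constant $\eta>0$. Call a distribution function $G$ on $[0,1]$ *feasible* if

$$\|G^{-1}-\hat G_\pi^{-1}\|_\infty\le C_0\rho,\qquad\sup_{|\omega|\le\lambda}|\psi_G(\omega)-\hat\psi_\pi(\omega)|\le\varepsilon_n. \tag{4}$$

The estimate $\hat V(\pi)$ is the infimum of (2) over feasible $G$.

### 5.3 Second DRO, Context Shift for Regular Policies

Suppose $\tau/\rho$ grows at least polynomially. Let $\hat D$ and $\hat q_\alpha$ be the dual function and the tilt computed from $\hat f$. Define

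$$\mathcal I=\{\alpha\in[\tau,1/\delta_x]:\|\hat q_\alpha\|_\infty\le2\Gamma\}.$$

This is an interval, because $\|\hat q_\alpha\|_\infty$ is nonincreasing in $\alpha$. We have the identity

$$D_\pi(\alpha)=\hat D(\alpha)-\alpha\log\Big(1+\frac{\Theta(\alpha)}\alpha\Big),\qquad\Theta(\alpha)=\int p\,\hat q_\alpha\,\Psi_\alpha(x,\Delta(x))\,dx, \tag{5}$$

where $\Psi_\alpha(x,v)=\alpha\big(e^{-(\Phi(x,\hat F(x)+v)-\hat f(x))/\alpha}-1\big)$.

We expand $\Psi_\alpha$ in $v$ to a fixed order and estimate each term by Lemma 6 below. We clip the resulting $\hat\Theta$ to $[-\tau/2,\tau/2]$, substitute it in (5), and maximize over $\mathcal I$.

## 6 Conclusion

With continuous contexts, factoring has a statistical price that the finite-context theory does not show. In the worst case, evaluating one policy is as hard as estimating the whole reward function, up to logarithms. The context dual variable and the worst-case likelihood ratio determine how much of this price can be avoided.

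Our results leave open the line $\sigma=\gamma$, adaptation to the class parameters, and unknown $p$ or $\pi_0$. The regret lower bounds concern learners that output a member of $\Pi$. The estimators are designed to establish rates and have not been tested numerically.

## A Proofs

### A.1 Standard Tools

**Bernstein's inequality in Hilbert space** [Pinelis, 1994]. Consider $n$ i.i.d. vectors with norm at most $M$ and second moment at most $v$. For $x\ge1$, their average is within $C(\sqrt{vx/n}+Mx/n)$ of its mean with probability at least $1-2e^{-x}$.

**Poisson products.** For a Poisson$(m)$ number of i.i.d. bounded complex variables $u_i$,

$$\mathbb E\prod_i(1+u_i)=\exp(m\,\mathbb Eu_1). \tag{6}$$

**Two fuzzy hypotheses** [Tsybakov, 2009, Section 2.7]. Suppose two priors give data distributions within total variation $1/4$. Suppose also that their target values lie, each with probability at least $0.9$, in two half-lines a distance $\zeta$ apart. Then the minimax absolute error is at least $c\zeta$.

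**Lemma 3** (Clipping). *Let $N=h^{-d}$. Let $T_1,\dots,T_N$ be independent real variables with $\mathbb ET_j^2\le n^\xi$, and fix $u_j\in[0,1]$. Then $\mathbb E|T_j-\operatorname{clip}T_j|\le n^{-\xi}$, and*

$$\mathbb P\Big(\Big|\frac1N\sum_ju_j(\operatorname{clip}T_j-\mathbb E\operatorname{clip}T_j)\Big|>n^{-\xi}\Big)\le\exp(-n^{\kappa_0+\xi/2}).$$

*Proof.* The first claim follows from $|T-\operatorname{clip}T|\le T^2n^{-2\xi}$. Hoeffding's inequality bounds the probability by $2\exp(-Nn^{-6\xi}/2)$, and $Nn^{-6\xi}\asymp n^{\kappa_0+\xi}L^{-\kappa}$. ∎

### A.2 The Reward Layer and the Pilot

*Proof of Lemma 1.* If $\delta_c=0$, take $\mathsf Q(F)=1-\int F$. Otherwise, for $\alpha\in[\underline\alpha/2,2/\delta_c]$, put

$$M(\alpha,F)=e^{-1/\alpha}+\frac1\alpha\int_0^1e^{-r/\alpha}F(r)\,dr,\qquad D(\alpha,F)=-\alpha\log M(\alpha,F)-\alpha\delta_c.$$

The function $M$ is affine in $F$. For a distribution function it equals $\mathbb Ee^{-R/\alpha}\ge e^{-2/\underline\alpha}$. So all derivatives of $D$ are bounded on a fixed neighborhood of $\mathcal K$.

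Let $F\in\mathcal K$ have maximizer $\alpha_*$. Since $0\le D(\alpha_*,F)\le1-\alpha_*\delta_c$, we have $\alpha_*\in[\underline\alpha,1/\delta_c]$. The tilted law at $\alpha_*$ has divergence $\delta_c$, and $D_{kl}\le\chi^2$. Hence

$$\delta_c\le e^{2/\underline\alpha}\underline\alpha^{-2}\operatorname{Var}(R).$$

The variance under the tilt at $\alpha$ satisfies $\operatorname{Var}_\alpha(R)\ge e^{-1/\alpha}\operatorname{Var}(R)$. Therefore $\partial_\alpha^2D=-\operatorname{Var}_\alpha(R)/\alpha^3\le-c$ on the whole interval.

On a smaller fixed neighborhood of $\mathcal K$, we still have $\partial_\alpha^2D\le-c/2$, and $\partial_\alpha D$ still changes sign on the interval. By the implicit function theorem the maximizer is smooth in $F$. Its derivatives are bounded, since they involve only derivatives of $D$ and powers of $1/\partial_\alpha^2D$. Take $\mathsf Q=\max_\alpha D$. ∎

*Proof of Lemma 2.* On each cube, $\hat F$ has a fixed number of polynomial coefficients. Each is an average of vectors whose norm and second moment are at most $Ch^{-d}$. Bernstein's inequality and a union bound give

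$$\sup_x\|\hat F-F_0\|\le C\big(\sqrt{L/(nh^d)}+L/(nh^d)\big)\le C\rho$$

with probability at least $1-1/n$. Now apply (3) and Lemma 1. ∎

### A.3 Upper Bounds in Theorems 1, 4 and 5(i)

**Lemma 4** (Fourier estimation). *For small enough $c_1$ and $\eta$, with probability $1-O(1/n)$, the true $G_\pi$ is feasible for every $\pi\in\Pi$.*

*Proof.* The first constraint in (4) follows from Lemma 2. For the second, fix $\pi$, $\omega$ and $x$, and define

$$\varphi(z)=\hat f(x)+\langle\dot\Phi,F_0-\hat F\rangle(x)+\sum_{j\ge1}z^j\langle\dot\Phi,F_j-F_{j-1}\rangle(x).$$

By (3), this is analytic for $|z|<2^s$. On $|z|\le2^{s/2}$, both $\varphi$ and its degree-$J$ truncation $\varphi_J$ are within $C\rho$ of the real number $\hat f(x)$. Also, by Lemma 1,

$$\varphi(1)=\hat f(x)+\langle\dot\Phi,\Delta\rangle(x)=f(x)+O(\rho^2).$$

The constants $C$ in this proof do not depend on $c_1$.

*Bias.* By (6), $\mathbb EW_x(z)=e^{\mathrm i\omega\varphi_J(z)}$. Its Taylor coefficients through degree $J$ agree with those of $e^{\mathrm i\omega\varphi(z)}$. Since $|\omega|\rho\le c_1L$,

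$$|e^{\mathrm i\omega\varphi(z)}-e^{\mathrm i\omega\hat f(x)}|\le C|\omega|\rho\,n^{Cc_1}\qquad(|z|\le2^{s/2}), \tag{7}$$

and likewise for $\varphi_J$. Cauchy's estimate bounds the coefficient of degree $j\ge1$ by the right side times $2^{-sj/2}$. Summing over $j>J$ gives

$$|\mathbb ES_x-e^{\mathrm i\omega f(x)}|\le C|\omega|\rho\,(n^{Cc_1}2^{-sJ/2}+\rho). \tag{8}$$

*Second moment.* On the smaller circle $|z|=2^{-d}$,

$$(\mathbb E|U_{x,1}(z)|^2)^{1/2}\le C\sum_j2^{-jd}h_j^{-d/2}\le Ch^{-d/2}.$$

Applying (6) to $|W_x|^2$ gives $\mathbb E|W_x|^2=|\mathbb EW_x|^2e^v$, where

$$v=4\omega^2\mathbb E|U_{x,1}|^2/n\le C\omega^2\rho^2/L\le Cc_1L.$$

Using (7) and $e^v-1\le ve^v$, we obtain $\mathbb E|W_x(z)-e^{\mathrm i\omega\hat f(x)}|^2\le C\omega^2\rho^2n^{Cc_1}$. Cauchy's formula on this circle and Minkowski's inequality then give

$$\mathbb E|S_x-e^{\mathrm i\omega\hat f(x)}|^2\le C4^{dJ}\omega^2\rho^2n^{Cc_1}.$$

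We have $4^{dJ}\le n^{\xi/2}$, and $2^{-sJ/2}$ decays polynomially. Choose $c_1$ so small that $\mathbb E|T_B|^2\le n^\xi$ and the bracket in (8) decays polynomially.

*Uniformity.* The variable $T_B$ uses only observations in $B$, so the $T_B$ are independent under Poisson sampling. Apply Lemma 3 to their real and imaginary parts, with a union bound over at most $n^2e^{n^{\kappa_0}}$ net points. Together with (8), this bounds the error of $\hat\psi$ on the nets by $\varepsilon_n/2$, for small $\eta$. Finally, $\psi_{G_\pi}(\omega)$ is 1-Lipschitz in $\omega$ and in $d_1$, and $1/n=o(\varepsilon_n)$. ∎

**Lemma 5** (Lower tails). *Let $\Lambda_G(y)=\int_0^yG^{-1}$. If $G$ and $G'$ are feasible for the same policy, then*

$$|\Lambda_G(y)-\Lambda_{G'}(y)|\le Cr_n\,y\log(e/y)\qquad(0<y\le1).$$

*Proof.* For $y<n^{-\eta/2}$, the first constraint in (4) gives the bound $2C_0\rho y$, which suffices. So let $y\ge n^{-\eta/2}$.

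Put $\nu=\lceil\log(e/y)\rceil$ and $z_0=(2\nu+2)/\lambda=o(1)$. Let $Z/z_0$ have density proportional to $(\sin t/t)^{2\nu+2}$. The characteristic function $\chi$ of $Z$ vanishes outside $[-\lambda,\lambda]$. The normalizing integral is at least $2(\sin1)^{2\nu+2}$, so

$$\mathbb E(|Z|-4z_0)_+\le\frac{z_0\,4^{-2\nu}}{2\nu(\sin1)^{2\nu+2}}\le z_0e^{-\nu}\le z_0y.$$

Write $\mathsf S_G(t)=\int(t-r)_+\,dG(r)$. Then

$$\mathbb E[\mathsf S_G(t-Z)-\mathsf S_{G'}(t-Z)]=\int_0^1(G-G')(r)\,\mathbb P(Z\le t-r)\,dr.$$

Insert the inversion formula $\mathbb P(Z\le u)=\frac12+\frac1{2\pi}\int\chi(\omega)\frac{\sin\omega u}\omega\,d\omega$. By (4), the Fourier transform of $G-G'$ has modulus at most $2\varepsilon_n$ on $[-\lambda,\lambda]$. So for $|t|\le1$ the last display has absolute value at most

$$\varepsilon_n+\frac1{2\pi}\int_{-\lambda}^\lambda\min\{2,2\varepsilon_n/|\omega|\}\,d\omega\le C\varepsilon_nL\le z_0y.$$

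By Jensen's inequality and these two bounds,

$$\mathsf S_G(t)\le\mathbb E\mathsf S_G(t-Z)\le\mathsf S_{G'}(t+4z_0)+2z_0y.$$

Now $\Lambda_G(y)=\max_t\{yt-\mathsf S_G(t)\}$, with a maximizer in $[0,1]$. Take $t+4z_0$ to be such a maximizer for $G'$. This gives $\Lambda_G(y)\ge\Lambda_{G'}(y)-6z_0y$. Since $z_0\le Cr_n\log(e/y)$, exchanging $G$ and $G'$ completes the proof. ∎

We now write (2) in terms of lower tails, as in Kusuoka [2001]. A nonincreasing density $q$ is a positive mixture of indicators $\mathbf 1_{[0,y]}$, and $y\log(e/y)=\int_0^y\log(1/u)\,du$. So Lemma 5 gives

$$\Big|\int q\,(G^{-1}-G'^{-1})\Big|\le Cr_n\int_0^1q(u)\log\frac1u\,du\le2Cr_n(\mathrm{KL}(q)+\log2).$$

The last step is the Donsker–Varadhan inequality, applied to $\frac12\log(1/u)$. The left side is also at most $2C_0\rho$. Hence, on the event of Lemma 4,

$$\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le Cr_n\min\{1+\delta_x,L\}$$

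for every law-invariant set inside the KL ball of radius $\delta_x$. For an arbitrary law-invariant set the error is at most $C\rho$. This proves the upper bounds in Theorems 1 and 4. Maximizing $\hat V$ to within $1/n$ proves the one in Theorem 5(i). ∎

### A.4 Upper Bounds in Theorems 2, 3 and 5(ii)

For $1\le\Gamma\le n^\kappa$, define

$$t_k=(\Gamma/n^k)^{\gamma/(k-\kappa)},\qquad b_k=t_k^{1/s}.$$

Then $t_1=\sqrt{\Gamma/n}\le t_2\le\dots\le n^{-\gamma}$, and

$$\Gamma n^{-k}b_k^{-d(k-1)}=t_k^{2k}. \tag{9}$$

**Lemma 6** (Multilinear terms). *Fix $k\ge1$. Let $w(x)$ be a known measurable family of $k$-linear forms on $\mathbb H$ with $\int\|w\|\le1$ and $\|w(x)\|\le\Gamma$. There is an estimator of $\int w(x)[\Delta(x),\dots,\Delta(x)]\,dx$, linear in $w$, with root mean squared error at most $CL^Ct_k^k$. If $k\le2$ and $\Gamma$ is fixed, the factor $L^C$ can be omitted.*

*Proof.* Put $\Delta_0=F_0-\hat F$, $\Delta_j=F_j-F_{j-1}$ for $j\ge1$, and $\Delta_{\ge j}=\sum_{l\ge j}\Delta_l$. Both $\Delta_j$ and $\Delta_{\ge j}$ are bounded by $Ch_j^s$. Split the fresh data into $k$ equal blocks. A block supplies two kinds of unbiased estimates. In each, we subtract the known contribution of $\hat F$ when $j=0$.

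- The average of $(K_j-K_{j-1})(x,X_i)Y_i$ estimates $\Delta_j(x)$. Call it $\hat\Delta_j(x)$. It satisfies $\mathbb E\|\hat\Delta_j(x)\|^2\le CL/(nh_j^d)$. Since $K_j-K_{j-1}$ is a projection, $\operatorname{Var}\int\langle v,\hat\Delta_j\rangle\le C\|v\|_2^2/n$.
- The average of $\langle(v-K_{j-1}v)(X_i),Y_i\rangle$ estimates $\int\langle v,\Delta_{\ge j}\rangle$, with variance at most $C\|v\|_2^2/n$.

Expand each argument of $w$ as $\sum_j\Delta_j$. Group the terms by the first position $i$ carrying the largest level, and sum over that level. The target becomes a sum, over $i$ and $(j_l)_{l\ne i}$, of terms

$$\int w[\Delta_{j_1},\dots,\Delta_{\ge j^*},\dots,\Delta_{j_k}]. \tag{10}$$

Here $j^*$ is the least nonnegative integer that exceeds $j_l$ for $l<i$ and is at least $j_l$ for $l>i$.

Choose $J'=O(L)$ with $h_{J'}\asymp b_k$. Keep the terms with $\sum_{l\ne i}j_l\le(k-1)J'$. Every discarded term has $j^*>J'$, so their total is at most

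$$Cb_k^s\sum_{\sum j_l>(k-1)J'}\ \prod_{l\ne i}h_{j_l}^s\le CL^Ct_k^k.$$

For a kept term, fill the positions $l\ne i$ with estimates $\hat\Delta_{j_l}$ from separate blocks. This leaves a linear functional of $\Delta_{\ge j^*}$, which we estimate from the remaining block. The result is unbiased for (10).

To bound its variance, reveal the blocks one at a time, with the block for position $i$ last. Each martingale increment is a centered linear statistic of one block. Its test function $v$ is $w$ with the other positions filled by independent estimates or by their means. We have $\|\Delta_{\ge j^*}\|^2\le C\rho^2\le CL/(nh_j^d)$ for every $j$, and $\int\|w\|^2\le\Gamma$. So each increment has variance at most

$$\frac{C\Gamma}n\prod_{l\ne i}\frac L{nh_{j_l}^d}\le CL^{k-1}t_k^{2k},$$

by (9). There are $O(L^{k-1})$ kept terms. This proves the general bound, with no logarithm when $k=1$.

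For $k=2$ and fixed $\Gamma$, put $\Delta'=F_{J'}-\hat F$ and $\Delta''=F-F_{J'}$. Then

$$w[\Delta,\Delta]=w[\Delta',\Delta]+w[\Delta'',\Delta']+w[\Delta'',\Delta''].$$

Discard the last term, at cost $Ct_2^2$. Estimate the other two as above, using the kernel $K_{J'}$ for $\Delta'$. Now $\mathbb E\|\hat\Delta'(x)\|^2\le C\rho^2+C/(nb_2^d)\le C/(nb_2^d)$, so the variance is $O(t_2^4)$. ∎

**Evaluation.** Consider either fixed $\tau$ with $\Gamma=e^{1/\tau}$, a bound that then holds automatically, or $\tau=n^{-\sigma}$ and $\Gamma=n^g$ with $\sigma<\gamma$ and $g<\kappa$.

By Lemma 1, for $\alpha\in\mathcal I$ and $\|v\|\le C_0\rho$, the $k$th derivative of $\Psi_\alpha$ in $v$ is bounded by $C_k\tau^{1-k}$. Hence

$$\Theta(\alpha)=\sum_{k=1}^K\int w_{k,\alpha}[\Delta,\dots,\Delta]+O\big(\rho(\rho/\tau)^K\big),\qquad w_{k,\alpha}=\frac{p\,\hat q_\alpha}{k!}\nabla_v^k\Psi_\alpha(x,0).$$

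Fix $K$ so that the remainder is $O(1/n)$.

The form $\nabla_v^k\Psi_\alpha(x,0)$ is a polynomial of degree at most $k-1$ in $1/\alpha$, with bounded coefficients. Also $\alpha\partial_\alpha\hat q_\alpha=\hat q_\alpha(\mathrm{KL}(\hat q_\alpha)-\log\hat q_\alpha)$. So both $w_{k,\alpha}$ and $\alpha\partial_\alpha w_{k,\alpha}$ have norm at most

$$C\tau^{1-k}\log(2\Gamma)\,(1+\hat q_\alpha(x)).$$

After rescaling, Lemma 6 applies to both.

The estimation error is linear in $w$. Its supremum over $\mathcal I$ is at most its size at one endpoint plus the integral of the absolute value of its derivative in $\log\alpha$. In that variable, $\mathcal I$ has length $O(L)$, or $O(1)$ for fixed $\tau$. Finally, $|\Theta|\le C\rho\le\tau/2$, and (5) is 2-Lipschitz in $\Theta$ on $[-\tau/2,\tau/2]$. Thus the estimated dual $\tilde D_\pi$ satisfies, for every policy,

$$\mathbb E\sup_{\mathcal I}|\tilde D_\pi-D_\pi|\le CL^C\sum_{k\le K}\tau^{1-k}t_k^k. \tag{11}$$

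If $\pi$ is regular, then $\alpha_x\le1/\delta_x$ and $\hat q_{\alpha_x}\le e^{2C_0\rho/\tau}q_{\alpha_x}\le2\Gamma$. So $\alpha_x\in\mathcal I$, and (11) bounds the evaluation error. This proves the upper bound in the first case of Theorem 3. The other case follows from Theorem 1.

For fixed $\tau$, the terms $k=1,2$ carry no logarithms and have orders $n^{-1/2}$ and $n^{-4s/(4s+d)}$. The remaining terms are polynomially smaller than the second, because $k^2/(k-\kappa)$ is strictly increasing for $k\ge2$. When $\delta_x=0$, apply the same expansion directly to $\int p\,\Phi(x,\hat F+\Delta)$. This proves the upper bounds in Theorem 2.

**Learning.** Since $D_\pi\le V(\pi)$, the error in (11) bounds the overestimation of every policy. If $d_\infty(\pi,\pi^*)\le1/n$ for a regular optimal policy $\pi^*$, the interval $\mathcal I$ for $\pi$ contains the maximizer $\alpha_x$ for $\pi^*$. Moreover $D_\pi(\alpha_x)\ge V(\pi^*)-1/n$.

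For a class of bounded size, maximize the estimates and sum (11) over the class. In general, take a $1/n$-net and maximize the median of the estimates from $C(L+\log N_\infty)$ disjoint subsamples, each of size $n^{1-o(1)}$. By Markov's and Hoeffding's inequalities, with probability $1-1/n$ every net policy has error at most four times the bound (11) on a majority of subsamples. Continuity of $e$ on $\{\sigma<\gamma,\ g<\kappa\}$ gives regret $n^{-e+o(1)}$. The other case follows from Theorem 5(i). ∎

### A.5 Lower Bounds

All rewards in this section are Bernoulli. Let $m(\mu)$ be the robust mean of Bernoulli$(\mu)$. By Assumption 2(ii) and the proof of Lemma 1, there is $\mu_0\in(0,1)$ near which these laws are admissible and $m$ is smooth. Differentiating the dual at its maximizer gives $m'(\mu_0)>0$. Put $Q_0=m(\mu_0)$.

Fix a smooth function $0\le\phi\le1$, supported inside the unit cube and equal to one on the concentric cube of side $1/2$. Let $\phi_1,\dots,\phi_N$ be copies on disjoint cubes of side $b$. Give action 1 the success probability

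$$\mu_0+t\sum_j\theta_j\phi_j(x),\qquad|\theta_j|\le1.$$

This satisfies Assumption 2 when $t\le cb^s$.

We may give the estimator a Poisson$(2n)$ sample, which has at least $n$ points except with probability $e^{-cn}$. The cubes then carry independent data. By (6), the likelihood ratio $\ell_j(\theta)$ of cube $j$ against $\theta=0$ satisfies

$$\mathbb E_0[\ell_j(\theta)\ell_j(\theta')]=e^{\theta\theta'I_j},\qquad0\le I_j\le Cnt^2b^d. \tag{12}$$

#### A.5.1 Theorems 1 and 5(i)

We use the classical single-bump alternatives [Ingster and Suslina, 2003]. Take $b=h$, $N=h^{-d}$ and $t=c\rho$, with $c$ so small that $e^{I_j}\le n^\xi$. Under the null, all $\theta_j$ vanish. Under alternative $j$, we set $\theta_j=-1$ and keep the others at zero. Write $\ell_j=\ell_j(-1)$.

Let $E_j$ be the central cube on which $\phi_j=1$, so that $\mathbb P(E_j)\asymp1/N$. Let $t'=Q_0-m(\mu_0-t)\asymp\rho$. The adversary can mix the context law with its conditional law on $E_j$, giving the latter weight $\beta=\min\{1,\delta_x/L\}$. By convexity, this costs at most $\beta\log(1/\mathbb P(E_j))\le\delta_x$.

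The policy that always plays action 1 therefore has value $Q_0$ under the null, and at most $Q_0-\beta t'$ under each alternative. The uniform mixture of alternatives has $\chi^2$ divergence at most $n^\xi/N\to0$ from the null. Since $\beta t'\asymp r_n\min\{\delta_x,L\}$, Theorem 1 follows.

For learning, label the two constant actions 1 and 2. Give all actions except 1 the constant robust mean $Q_0-\zeta$, where $\zeta=\beta t'/2$. Put

$$u_j(\pi)=\mathbb E[1-\pi(1|X)\mid X\in E_j],\qquad\bar u=\frac1N\sum_j\mathbb E_0u_j(\hat\pi).$$

Under the null, $V(\pi)\le\mathbb Ef_\pi$, so the expected regret is at least $c\zeta\bar u-1/n$. Under alternative $j$, the shift above gives $V(\pi)\le Q_0-2\zeta(1-u_j(\pi))$. The regret is then at least $\zeta(1-2u_j(\hat\pi))-1/n$.

Apply Lemma 3 to the variables $\ell_j$, with a union bound over a $d_1$-net of $\Pi$. Passing to the net changes each $u_j$ by $O(N/n)=o(1)$. This gives

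$$\mathbb E_0\sup_{\pi\in\Pi}\Big|\frac1N\sum_j(\ell_j-1)u_j(\pi)\Big|=o(1).$$

Consequently $N^{-1}\sum_j\mathbb E_ju_j(\hat\pi)=\bar u+o(1)$. The worst-case regret is at least

$$\zeta\max\{c\bar u,\ 1-2\bar u-o(1)\}-1/n\ge c'\zeta.\qquad∎$$

#### A.5.2 Moment-Matching Priors

Fix $k\ge1$. Put weights $2^{1-k}\binom kl$ on the points $(l-1)/k$, for $0\le l\le k$. The odd values of $l$ define one probability law and the even values define another. By the finite-difference identity, their moments agree below order $k$ and differ at order $k$. The first law is supported on $[0,1]$, while the second has a negative atom.

Under each of our two priors, the $\theta_j$ are independent. Each is drawn from the corresponding law with a fixed probability $\beta\le1/2$, and is zero otherwise.

**Lemma 7.** *Let $1\le\Gamma\le n^g$ with $g<\kappa$. Take $b\asymp b_k$, $N\asymp1/(\Gamma b_k^d)$ and $t=c_2t_k$. For a small enough constant $c_2$, the two priors give data distributions within total variation $1/4$. Moreover $N\to\infty$ and $t_k/\sqrt N=o(t_1)$.*

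*Proof.* We have $N\ge cn^{\kappa-g}$. By (9), $(nt_k^2b_k^d)^k=\Gamma b_k^d\asymp1/N$, so $I_j\le Cc_2^2N^{-1/k}$.

The atom at zero makes both mixture likelihood ratios of a cube at least $1/2$. By (12) and moment matching, the $\chi^2$ divergence between the two mixtures on cube $j$ is at most

$$8\sum_{l\ge k}I_j^l/l!\le Cc_2^{2k}/N.$$

Over all cubes it is at most $\exp(Cc_2^{2k})-1$, which is small. Finally,

$$t_k^2/N\asymp(\Gamma/n)\,nt_k^2b_k^d\asymp t_1^2N^{-1/k}.\qquad∎$$

#### A.5.3 Theorems 2, 3 and 5(ii)

**Lemma 8.** *Fix $k$, $\delta_x>0$ and $g<\kappa$. There are constants $\Gamma_0$ and $c_0$ with the following property. Suppose*

$$\Gamma_0\le\Gamma\le n^g,\qquad t_k\le\tau\le c_0/\log\Gamma,\qquad\tau^{1-k}t_k^k\ge t_1.$$

*Then $\mathcal E_n(\tau,\Gamma)\ge c\,\tau^{1-k}t_k^k/\log\Gamma$.*

*Proof.* Choose a cube $B$ of probability $u=2/\Gamma$. Tile it by the bumps of Lemma 7, with $\beta=1/2$. Let $\pi$ play action 1 on $B$ and action 2 elsewhere. Give action 2 the constant robust mean $Q_0+\zeta$, where $\zeta=2\tau\log(1/u)$. This is admissible for small $c_0$. For small $c_2$, we have $|f-Q_0|\le\tau/10$ on $B$.

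*Regularity.* For $\alpha\ge\tau$, we have $q_\alpha\le2/u=\Gamma$ everywhere. Also $q_\alpha\le1$ off $B$, where $f$ is largest. Writing $\mathsf m_\alpha=\mathbb E[q_\alpha\mathbf 1_B]$, we get

$$\mathsf m_\alpha\log(1/u)-\log2\le\mathrm{KL}(q_\alpha)\le\mathsf m_\alpha\log\Gamma.$$

Direct calculation gives $\mathsf m_\tau\ge1-2u$ and $\mathsf m_{4\tau}\le2\sqrt u$. For large $\Gamma_0$, the derivative $D_\pi'$ therefore changes sign in $[\tau,4\tau]$. So every instance is $(\tau,\Gamma)$-regular, with $\alpha_x\in[\tau,4\tau]$ and $\mathsf m_{\alpha_x}\ge\delta_x/\log\Gamma$.

Put $Z(\alpha)=\mathbb Ee^{-(f-Q_0)/\alpha}$. Since $\mathsf m_\alpha\le2u/Z(\alpha)$,

$$u/Z(\alpha_x)\ge\delta_x/(2\log\Gamma). \tag{13}$$

*Separation.* Let $M_l=\mathbb E[(\sum_j\theta_j\phi_j(X))^l\mid X\in B]$. Uniformly in $\alpha\in[\tau,4\tau]$, Taylor's theorem gives

$$Z(\alpha)=(1-u)e^{-\zeta/\alpha}+u\Big[1+\sum_{l=1}^ka_l(\alpha)t^lM_l+O\big((t/\tau)^{k+1}\big)\Big].$$

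Here $|a_l(\alpha)|\le C\tau^{-l}$ and

$$a_k(\alpha)=\frac{(-m'(\mu_0)/\alpha)^k}{k!}\,(1+O(\tau)).$$

The prior means of $M_l$ agree for $l<k$, and differ by at least a constant for $l=k$. Each $M_l$ has standard deviation $O(N^{-1/2})$. By Lemma 7 and the last hypothesis, these fluctuations contribute

$$O_P\big(t/(\tau\sqrt N)\big)=o_P(t_1/\tau)=o_P\big((t/\tau)^k\big).$$

The remainder is at most $Cc_2(t/\tau)^k$. Take $c_0$ and $c_2$ small. After possibly exchanging the priors, there are two sets of instances, each of probability tending to one under its prior, such that

$$Z^{(0)}(\alpha)-Z^{(1)}(\alpha)\ge cu(t/\tau)^k$$

for every pair of instances from these sets and every $\alpha\in[\tau,4\tau]$. Evaluate both duals at the maximizer $\alpha_x$ for instance 0. By (13),

$$V^{(1)}-V^{(0)}\ge\alpha_x\log\frac{Z^{(0)}}{Z^{(1)}}\ge\tau\,\frac{Z^{(0)}-Z^{(1)}}{Z^{(0)}}\ge\frac{c\,\tau^{1-k}t_k^k}{\log\Gamma}.$$

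Lemma 7 and the method of two fuzzy hypotheses complete the proof. ∎

For Theorem 2, take $\Gamma=\Gamma_0$. Use $k=1$ if $s\ge d/4$ and $k=2$ otherwise.

For Theorem 3 there are three cases.

- If $\sigma<\gamma$ and $g<\kappa$, use the minimizing $k$. It maximizes $\tau^{1-k}t_k^k$, so the last hypothesis of Lemma 8 holds.
- If $\sigma>\gamma$ and $g<\kappa$, then $t_k\ge n^{-\sigma}$ for all large $k$. Apply Lemma 8 with $\tau=t_k$, which defines a smaller class. The resulting bound is $cn^{-\gamma(k-g)/(k-\kappa)}/L$. Let $k\to\infty$.
- If $g\ge\kappa$, use $k=1$ with parameters $0<\sigma'<\min\{\sigma,\gamma\}$ and $g'\uparrow\kappa$. The exponent $(1-g')/2$ tends to $\gamma$.

For Theorem 5(ii), add a policy $\pi'$ that plays action 3 on $B$ and action 4 elsewhere. Give these actions constant robust means $Q_0+y$ and $Q_0+\zeta+y$. Choose $y=O(t)$ so that $V(\pi')$ lies midway between the two groups of values in Lemma 8. Both policies are regular in every instance. Choosing between them is a test between the two priors, so by Lemma 7 the expected regret is at least a constant times the separation. ∎

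#### A.5.4 Theorem 4

Fix $k\ge2$. Let $W_0$ and $W_1$ be distributed as $\theta\phi(X)$, with $X$ uniform and $\theta$ drawn independently from the odd and the even law of Section A.5.2, respectively. Then $W_0\ge0$, $\mathbb EW_0=\mathbb EW_1$ and $\mathbb EW_1^->0$. Let $G_i^\beta$ be the law that follows $W_i$ with probability $\beta$ and is zero otherwise.

Put $\underline q=\inf_{q\in\mathcal U}q(1-)$. Since some $q\not\equiv1$, we have $\underline q<1$. As $W_0\ge0$,

$$V_{\mathcal U}(G_0^\beta)\ge\beta\,\underline q\,\mathbb EW_0.$$

For each $q\in\mathcal U$, monotonicity gives

$$V_{\mathcal U}(G_1^\beta)\le\beta\big[q(1-\beta)\,\mathbb EW_1^+-q(\beta)\,\mathbb EW_1^-\big].$$

Let $\beta\to0$, use $q(0+)\ge1$, and then take the infimum over $q$. This yields

$$\limsup_{\beta\to0}V_{\mathcal U}(G_1^\beta)/\beta\le\underline q\,\mathbb EW_0-(1-\underline q)\,\mathbb EW_1^-.$$

We may therefore fix $\beta\le1/2$ with $V_{\mathcal U}(G_1^\beta)<V_{\mathcal U}(G_0^\beta)$.

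Apply Lemma 7 with $\Gamma=1$, tiling the whole cube, and let $\pi$ always play action 1. The $\theta_j$ take finitely many values, whose empirical frequencies are within a factor $1+o_P(1)$ of their probabilities. So under prior $i$, the distribution function of $\sum_j\theta_j\phi_j(X)$ is uniformly within a factor $1+o_P(1)$ of $G_i^\beta$.

For a law $G$ on $[-1,1]$,

$$V_{\mathcal U}(G)=1-\sup_{q\in\mathcal U}\int_{-1}^1\int_0^{G(z)}q(y)\,dy\,dz.$$

The inner integral is a nondecreasing concave function of $G(z)$ that vanishes at zero and is at most one. Multiplying $G$ by a factor $1+o(1)$ therefore changes $V_{\mathcal U}$ by $o(1)$. It follows that, under prior $i$,

$$V(\pi)=Q_0+m'(\mu_0)\,t\,\big(V_{\mathcal U}(G_i^\beta)+o_P(1)\big)+O(t^2).$$

The two values are separated by a constant times $t_k=n^{-\gamma k/(k-\kappa)}$. Since $k$ is arbitrary, $\mathcal E_n\ge n^{-\gamma-o(1)}$. ∎
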